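# Errors That Sum to Zero: A Simpler Proof of the CocoSketch Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CocoSketch estimates the size of flows on any partial key from a single sketch. The main guarantee for its hardware-friendly version says that $O(\log\delta^{-1})$ arrays of $3\epsilon^{-2}$ buckets estimate a given flow of size $A>0$, amid other traffic of size $B>0$, to within $\epsilon\sqrt{AB}$ with probability at least $1-\delta$. We give a simpler proof with the same constant 3. It has two steps: (1) the errors in an array sum to zero, so the mean squared error is a weighted count of hash collisions, and (2) one application of Markov's inequality to a product replaces both Chebyshev's inequality and the Chernoff bound. We assume a fixed stream of positive weights, independent arrays with universal hashing, and exact replacement probabilities. As in the original proof, the estimate is the median of the per-array sums. We also show that summing per-flow medians instead can violate the bound whenever there are at least three arrays.

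## CCS CONCEPTS

• **Networks** → **Network measurement**; • **Theory of computation** → **Sketching and sampling**

## KEYWORDS

Sketch; Partial Key Query; Subset Sum Estimation; Error Bound

## 1 INTRODUCTION

Network operators often learn which flows matter only after the traffic has passed. CocoSketch, by Zhang et al. [1], serves this need. It summarizes the traffic under one *full key*, such as the 5-tuple, and later answers size queries on any *partial key*, such as a source prefix. Its main guarantee [1, Theorem 3] bounds the error of these answers for the hardware-friendly version of the sketch.

The existing proof works bucket by bucket. It takes the distribution of the key stored in a bucket, derives the variance of that bucket's contribution, accounts for covariances between buckets, and averages over the hash function. It then applies Chebyshev's inequality to each array and cites the Chernoff bound for the median.

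| Step | Proof in [1] | This proof |
|---|---|---|
| Fact about updates | Distribution of the stored key | Expected change in one update |
| One array | Bucket variances and covariances | One sum over colliding pairs |
| Median of arrays | Chebyshev, then Chernoff | Markov, once |

**Table 1: What the two proofs use.**

In this work, we prove the same theorem with fewer ingredients (Table 1), using two techniques. (a) *Zero-sum errors.* Whatever an array adds to the queried flow, it takes from the remaining traffic. The squared error is therefore a sum over pairs with one flow on each side, and only colliding pairs contribute to its mean. (b) *A single product.* If the median is far off, so are half of the arrays. This makes a certain product of $d$ independent factors at least $2^{d/2}$, while its mean is at most $(4/3)^d$.

Both techniques adapt classical ideas (§5). The resulting proof, given in full in Appendix A.1, uses no lemma of [1] and no inequality beyond Markov's. It applies to the estimator analyzed in [1], for a fixed stream and query, with independent arrays, universal hashing and exact replacement probabilities (§3.1). The recall bound of [1] follows from the same calculation.

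## 2 BACKGROUND AND MOTIVATION

We first recall the query problem and the sketch, and then review the existing argument.

### 2.1 Partial Key Queries

A stream is a finite sequence of packets $(x,w)$, where $x$ is a full-key flow and $w>0$ is a weight. The size $f(u)$ of a full-key flow $u$ is the total weight of its packets. A partial key is given by a map $g$ on full keys. A flow $e$ of that key corresponds to the set $S=\{u: g(u)=e\}$, and we write

$$f(e)=\sum_{u\in S}f(u),\qquad f(\overline e)=\sum_{v\notin S}f(v).$$

Nothing below depends on the structure of $S$.

### 2.2 Hardware-friendly CocoSketch

**Data structure:** There are $d$ arrays of $l$ buckets, and array $i$ has a hash function $h_i$. A bucket holds a key $K$, initially empty, and a counter $V$, initially 0.

**Insertion:** In each array $i$, packet $(x,w)$ goes to bucket $h_i(x)$ and changes its content $(K,V)$ to

$$(x,\,V+w)\ \text{ with probability }\frac{w}{V+w},\qquad (K,\,V+w)\ \text{ with probability }\frac{V}{V+w}. \tag{1}$$

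**Query:** Array $i$ *records* $u$ if bucket $h_i(u)$ holds the key $u$. Let $\widehat f_i(u)$ be the counter of that bucket if $u$ is recorded, and 0 otherwise. Define

$$\widehat f_i(e)=\sum_{u\in S}\widehat f_i(u),\qquad \widehat f(e)=\operatorname*{median}_{1\le i\le d}\widehat f_i(e),\qquad R(e)=\frac{|\widehat f(e)-f(e)|}{f(e)}. \tag{2}$$

For even $d$, any value between the two middle values may serve as the median. This is the estimator analyzed in [1, Appendix A.2]. The query front-end of [1] takes the median and the sum in the other order, which we examine in §4.3.

### 2.3 Existing Proof and Its Limitations

The argument in [1] is brief, but it leaves several steps to the reader. The distribution of the stored key is asserted without proof. The contributions of different buckets are uncorrelated only after conditioning on the hash function, so a complete version also needs the law of total variance. The last step relies on an external concentration bound. Our aim is to remove the need for these steps.

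## 3 OVERVIEW

We now fix the assumptions (§3.1) and describe the two techniques (§3.2, §3.3).

### 3.1 Problem Scope

We make the model of [1] explicit as follows.

- **[A1]** The stream and the queried flow are fixed independently of the sketch's randomness.
- **[A2]** Hashing is universal: $\mathbb P[h_i(u)=h_i(v)]\le 1/l$ whenever $u\ne v$.
- **[A3]** Rule (1) is followed exactly, using a fresh random number for each packet in each array. These numbers and the $d$ hash functions are mutually independent.

Like [1, Theorem 3], our results do not cover the basic CocoSketch, whose arrays interact, or the approximate division used in the P4 implementation.

### 3.2 Zero-sum Errors

The counters of an array add up to the true total traffic. Hence the error on $S$ is exactly the negative of the error outside $S$. To square the error, we multiply one of these expressions by the other. The product contains only pairs $u\in S$, $v\notin S$. No squared term appears, so we never compute the variance of a flow or of a bucket.

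There are just two kinds of pairs. Flows in different buckets have independent errors and contribute 0. Flows in the same bucket cannot both be recorded, and this forces a contribution of exactly $f(u)f(v)$, whatever else the bucket receives.

**Example:** Suppose that the only flows are $u\in S$ of size 3 and $v\notin S$ of size 1, and that they collide. Their errors are $(+1,-1)$ with probability $3/4$ and $(-3,+3)$ with probability $1/4$. The mean squared error on $S$ is $3/4+9/4=3=f(u)f(v)$.

### 3.3 A Single Product

Give each array the score $1+(\text{its error}/\text{allowed error})^2$. Every score is at least 1, and an array that misses the target scores at least 2. With $3\epsilon^{-2}$ buckets, the mean score is at most $4/3$. Since $4/3<\sqrt2$, the product of the scores is exponentially unlikely to reach $2^{d/2}$, as it must if the median misses the target.

## 4 ANALYSIS

This section states and interprets the results. All proofs are in Appendix A.

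### 4.1 Error Bound

**Theorem 1** (Theorem 3 of [1]). *Assume [A1]–[A3]. Let $\epsilon>0$, $0<\delta<1$, $l\ge3\epsilon^{-2}$ and $d\ge17\ln\delta^{-1}$. For a flow $e$ of any partial key with $f(e),f(\overline e)>0$, the estimator (2) satisfies*

$$\mathbb P\left[R(e)\ge\epsilon\sqrt{\frac{f(\overline e)}{f(e)}}\right]\le\left(\frac89\right)^{d/2}\le\delta .$$

**Interpretation:** The number of buckets and the error threshold are those of [1], and the constant in $d=O(\log\delta^{-1})$ is now explicit. Nothing is lost by dropping the Chernoff bound: its optimal form, for a per-array failure probability of $1/3$, also gives $(8/9)^{d/2}$.

The positivity conditions are implicit in [1]. If $f(e)=0$, then $R(e)$ is undefined. If $f(\overline e)=0$, the displayed event is the certain event $R(e)\ge0$. In both cases the estimate is exact.

### 4.2 Recall Rate

**Theorem 2.** *Assume [A1]–[A3]. For a flow $e$ of any partial key with $f(e),f(\overline e)>0$,*

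$$\mathbb P[\text{some array records a member of }S]\ge1-\left(1+l\cdot\frac{f(e)}{f(\overline e)}\right)^{-d}.$$

**Interpretation:** For the full key, this is [1, Theorem 4]. It needs no separate analysis of the buckets, because it follows from the second moment already used for Theorem 1.

### 4.3 Order of Median and Sum

The front-end in [1, §4.3] first takes a median for each full-key flow and then sums over $S$. Call the result $\widetilde f(e)$. The median for $u$ could be taken over all $d$ arrays, or only over those that record $u$ (with value 0 if there are none). Theorem 1 fails for $\widetilde f$ under both readings.

**Proposition 3.** *Fix $d\ge3$, $l\ge1$ and $\epsilon>0$, and assume [A1] and [A3] with fully random hash functions. Let the stream consist of $n$ distinct flows of size 1, all but one of which lie in $S$. Under either reading,*

$$\mathbb P\left[|\widetilde f(e)-f(e)|\ge\epsilon\sqrt{f(e)f(\overline e)}\right]\to1\qquad\text{as }n\to\infty .$$

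**Interpretation:** The order in (2) belongs to the theorem itself and is not a restriction of our method. Both orders use the same stored data, so only the query procedure is affected.

## 5 RELATED WORK

**Unbiased sketches:** Theorem 1 and the variance bound behind it are due to Zhang et al. [1], and theirs is the only earlier proof we know. We compare with the conference paper, and have not examined the proofs in its journal version [2] or in the later Hyper-USS [3]. Our Lemma 1 is the expected-increment argument of Ting [4, Theorem 1], also used in [1, Lemma 3], written here without a case analysis.

**Unequal probability sampling:** Rao, Hartley and Cochran [5] split a population into random groups and draw one unit from each group with probability proportional to size. One CocoSketch array is this scheme with groups chosen by hashing, and Lemma 2 is the counterpart of their variance formula. Using a fixed total to write a variance as a sum over pairs is the idea of Sen [6] and of Yates and Grundy [7]. Exact totals and negative covariances are also central to the work of Szegedy and Thorup [8] and Cohen et al. [9] on subset sums. Daliri et al. [10] give a simplified variance analysis for a different scheme, priority sampling.

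**Concentration of the median:** Taking a median of independent estimates is standard [11]. Applying Markov's inequality to a product is the mechanism behind Chernoff's bound [12], and Har-Peled [13] gives an elementary version for coin flips. Catoni [14] uses products of quadratic factors to analyze a different estimator. We apply the mechanism directly to the squared errors, which removes the intermediate indicator variables. We claim none of these tools as new. Our contribution is the simpler proof that they yield together.

## 6 CONCLUSIONS

The CocoSketch error bound rests on four properties of an array: it is unbiased, it preserves the total, each bucket holds one key, and buckets evolve independently once the hash function is fixed. These properties turn the mean squared error into a weighted count of collisions. Markov's inequality then gives the bound for the median of the per-array sums.

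## A PROOFS

Assumptions [A1]–[A3] are in force throughout.

### A.1 Error Bound

We establish two lemmas about one array and then deduce Theorem 1.

**Lemma 1.** *For every full-key flow $u$, $\ \mathbb E[\widehat f_i(u)\mid h_i]=f(u)$.*

*Proof.* Fix $h_i$. Only packets sent to the bucket of $u$ affect $\widehat f_i(u)$, and these include all packets of $u$. When such a packet $(x,w)$ meets the content $(K,V)$, rule (1) gives the new estimate the conditional mean

$$w\cdot\mathbf 1[x=u]+V\cdot\mathbf 1[K=u].$$

The second term is the old estimate. The estimate starts at 0, and the first terms add up to $f(u)$. □

**Lemma 2.** *For a flow $e$ of any partial key,*

$$\mathbb E\left[\big(\widehat f_i(e)-f(e)\big)^2\right]=\sum_{u\in S,\ v\notin S}f(u)f(v)\,\mathbb P[h_i(u)=h_i(v)]\le\frac{f(e)f(\overline e)}{l}.$$

*Proof.* Let $\Delta(u)=\widehat f_i(u)-f(u)$. Each nonzero counter is credited to exactly one flow, and the counters sum to the total traffic, so $\sum_u\Delta(u)=0$. Thus $\widehat f_i(e)-f(e)$ equals both $\sum_{u\in S}\Delta(u)$ and $-\sum_{v\notin S}\Delta(v)$. Multiplying the two gives

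$$\big(\widehat f_i(e)-f(e)\big)^2=\sum_{u\in S,\ v\notin S}-\Delta(u)\Delta(v).$$

Fix $h_i$. By Lemma 1, the term for $(u,v)$ has mean $f(u)f(v)-\mathbb E[\widehat f_i(u)\widehat f_i(v)\mid h_i]$.

- If $h_i(u)\ne h_i(v)$, the two estimates depend on disjoint sets of random numbers. They are independent, so the mean is 0.
- If $h_i(u)=h_i(v)$, at least one of the two estimates is 0, so the mean is $f(u)f(v)$.

Averaging over $h_i$ gives the equality, and [A2] gives the inequality. □

*Proof of Theorem 1.* Let $t=\epsilon\sqrt{f(e)f(\overline e)}$, so that the event to be bounded is $|\widehat f(e)-f(e)|\ge t$. Define

$$P=\prod_{i=1}^d\left(1+\frac{\big(\widehat f_i(e)-f(e)\big)^2}{t^2}\right).$$

The factors are independent, and by Lemma 2 each has mean at most $1+1/(l\epsilon^2)\le4/3$. If the median is at distance at least $t$ from $f(e)$, then so are at least $d/2$ of the values $\widehat f_i(e)$, and hence $P\ge2^{d/2}$. By Markov's inequality,

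$$\mathbb P\left[|\widehat f(e)-f(e)|\ge t\right]\le\frac{(4/3)^d}{2^{d/2}}=\left(\frac89\right)^{d/2}.$$

This is at most $\delta$ because $\ln(9/8)>2/17$. □

### A.2 Recall Rate

*Proof of Theorem 2.* Let $p_i=\mathbb P[\widehat f_i(e)>0]$ be the probability that array $i$ records a member of $S$. By Lemma 1, the Cauchy–Schwarz inequality and Lemma 2,

$$f(e)^2=\big(\mathbb E[\widehat f_i(e)]\big)^2\le p_i\,\mathbb E\big[\widehat f_i(e)^2\big]\le p_i\left(f(e)^2+\frac{f(e)f(\overline e)}{l}\right).$$

Rearranging gives $1-p_i\le\big(1+l\,f(e)/f(\overline e)\big)^{-1}$. The arrays are independent, so these bounds multiply. □

### A.3 Order of Median and Sum

*Proof of Proposition 3.* Given $h_i$, Lemma 1 shows that a flow whose bucket receives $m$ flows is recorded with probability $1/m$. Since $h_i$ is fully random, all $n$ flows therefore have the same probability of being recorded in array $i$. An array records at most $l$ flows, so this probability is at most $l/n$.

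By independence of the arrays and a union bound, with probability at least

$$1-n\binom d2\left(\frac ln\right)^2-\frac{dl}{n}\ \longrightarrow\ 1,$$

no flow is recorded in two arrays, and the flow outside $S$ is not recorded at all. Assume that this happens.

- Under the first reading, each flow has at most one nonzero estimate among $d\ge3$. Every median is 0, so $\widetilde f(e)=0$.
- Under the second reading, every counter of every array is added exactly once, so $\widetilde f(e)=dn$.

Since $f(e)=n-1$ and $f(\overline e)=1$, the error in both cases is at least $n-1$. This is at least $\epsilon\sqrt{n-1}$ once $n\ge1+\epsilon^2$. □
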